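\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\rloc}{r_{\mathrm{loc}}}
\newcommand{\rcen}{r_{\mathrm{cen}}}
\newcommand{\tRR}{\hat\theta_{\mathtt{RR}}}
\newcommand{\tMS}{\hat\theta_{\mathtt{MS}}}

\title{Sharp Rates for Label-Private Reward Estimation\\ from Preference Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

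\begin{document}
\maketitle

\begin{abstract}
Reward models are fitted to pairwise comparisons, and the answers of the people who make these comparisons can be sensitive. Chowdhury, Zhou and Natarajan studied the estimation of a linear Bradley-Terry-Luce reward parameter $\theta^*\in\R^d$ from $n$ comparisons under label differential privacy (DP). Their upper and lower bounds differ by a factor exponential in the reward range and, in the central model, by a further factor $d\sqrt{\log(1/\delta)}$. We close these gaps. Let $\gamma$ be the least slope of the sigmoid on the reward range, and consider designs whose leverage scores are at most $H/n$. For $0\le\delta\le\epsilon\le1$ and $n$ above an explicit threshold, the worst-case minimax squared semi-norm error in the central model is
\[
\Theta\Big(\frac{d}{\gamma n}+\frac{dH}{\gamma^2n^2\epsilon^2}\Big),
\]
with absolute constants. The upper bound holds for every design, has no logarithmic factor, and is attained under \emph{pure} DP. Its estimator combines private selections made at several scales and takes exponential time. In the local model we show that the rate is $\Theta\big(\frac dn\big(\frac1\gamma+\frac{e^\epsilon}{\gamma^2(e^\epsilon-1)^2}\big)\big)$ for every $\epsilon>0$.
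\end{abstract}

\section{Introduction}

Aligning a generative model with human preferences usually begins with a reward model fitted to comparison data. The error of this fit limits the quality of the policy trained on it \cite{ZJJ}.

\textbf{Preference-based learning under label privacy:} A labeler sees a prompt and two responses and reports which one is better. The prompts and responses are often public while the reports are not. Label DP \cite{CH} describes this situation. Chowdhury, Zhou and Natarajan \cite{CZN} analyzed it for the linear Bradley-Terry-Luce (BTL) model, both with a trusted curator (the central model) and without one (the local model).

\textbf{What was left open:} Suppose that features and parameter have norms at most $L$ and $B$, and that the feature covariance has least eigenvalue $\kappa$. In the central model, the bounds of \cite{CZN} place the squared $\ell_2$ error between
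\begin{equation}\label{eq:old}
\frac{d^2}{L^2n}+\frac{d}{n^2(\epsilon+\delta)^2}
\qquad\text{and}\qquad
\frac{L^2}{\gamma^2\kappa^2n}+\frac{dL^2\log(1/\delta)}{\gamma^2\kappa^2n^2\epsilon^2},
\end{equation}
where $\gamma\asymp e^{-2LB}$. Even for $L,B\asymp1$ and the best coverage $\kappa\asymp1/d$, the two privacy terms differ by $d^2\log(1/\delta)$. That paper asks for the optimal bound, and whether the dependence on $e^{LB}$ can be reduced. Its central estimator also requires $\delta>0$.

\textbf{Our contributions:} We answer both questions.

\noindent\textbf{(1)} Our main result is a central estimator with $\delta=0$ and a log-free error bound for every design (Theorem~\ref{thm:upper}). Under coverage, its squared $\ell_2$ error is $O\big(\frac{d}{\gamma\kappa n}+\frac{dL^2}{\gamma^2\kappa^2n^2\epsilon^2}\big)$. This improves both upper terms in \eqref{eq:old} under a stronger privacy guarantee.\\
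\textbf{(2)} We prove lower bounds for $(\epsilon,\delta)$-label DP that match Theorem~\ref{thm:upper} up to absolute constants (Corollary~\ref{cor:minimax}). For $L,B\asymp1$ and $\kappa\asymp1/d$, the true privacy term is $d^3/(n\epsilon)^2$.\\
\textbf{(3)} We determine the local rate, including its dependence on $\gamma$, for all $\epsilon>0$ (Theorems~\ref{thm:loclower} and~\ref{thm:locupper}).\\
\textbf{(4)} The lower bounds show that $e^{LB}$ is unavoidable in the worst case. For well-spread features, we replace the largest reward difference in the exponent by a typical one (Theorem~\ref{thm:clip}).

\paragraph{Related work.}
Later work on private alignment treats corrupted and locally private labels \cite{ZWO,WHZ}, user-level label privacy \cite{Z25}, and policy suboptimality when whole records are private \cite{CS}. To our knowledge, none of it closes \eqref{eq:old}. When features are private too, Cai, Wang and Zhang \cite{CWZ} obtain a privacy cost of $d^2/(n\epsilon)^2$ for well-conditioned generalized linear models, up to logarithms and with $\delta>0$. They also treat the tabular BTL model, as does \cite{CCW}. Theorem~\ref{thm:every} adapts their score attack to fixed, public features. Chen et al.\ \cite{CLRS} characterize private regression for general feature distributions up to factors polynomial in $d$.

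Under pure DP, nearly optimal linear regression is known for Gaussian features \cite{AUZ,ABMT}. For an arbitrary public design, one can release the sufficient statistic with the mechanisms of \cite{HT,NTZ}, whose guarantees are within polylogarithmic factors of those for approximate DP. Our upper bound loses no such factor and has the optimal dependence on $\gamma$.

The construction draws on several known ideas. These are estimation by pairwise tests \cite{Birge} and its private form \cite{BKSW}, the exponential mechanism \cite{MT}, shrinking confidence balls \cite{BDKU}, chaining for private query release \cite{BBNS}, and the Pajor-Talagrand proof of the dual Sudakov inequality \cite[Section 3.3]{LT}. Treating rare large errors separately in order to save a logarithm appears, for counting queries, in \cite{SU,GKM}. Our local upper bound uses self-concordance as in \cite{Bach,FACF}.

\section{Preliminaries}

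Sample $i$ consists of a state $s_i$, two actions $a_i^0,a_i^1$ and a label $y_i\in\{0,1\}$. For a known feature map $\phi$, put $x_i=\phi(s_i,a_i^1)-\phi(s_i,a_i^0)\in\R^d$. We condition on the \emph{design} $X\in\R^{n\times d}$ with rows $x_i^\top$. The labels are independent, with
\[
\PP[y_i=1]=p_i^*:=\sigma(x_i^\top\theta^*),\qquad \sigma(t)=1/(1+e^{-t}).
\]

\begin{assumption}[Boundedness]\label{ass}
We have $\theta^*\in\Theta_B=\{\theta:\|\theta\|\le B\}$ and $\|\phi\|\le L$, so that $\|x_i\|\le2L$.
\end{assumption}

This assumption is in force throughout. In \cite{CZN} the parameter is also orthogonal to the all-ones vector. Orthonormal coordinates on that hyperplane give our setting in dimension $d-1$. We write
\[
b=2LB,\qquad \bar b=\max\{b,2\},\qquad \gamma=\sigma'(b)=\frac1{2+e^{-b}+e^b},\qquad \Sigma=\frac1nX^\top X,
\]
and $\|v\|_A^2=v^\top Av$. Whenever $\Sigma+\lambda I\succ0$, the \emph{leverage} of the design is
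\begin{equation}\label{eq:lev}
H_\lambda=\max_i\|x_i\|^2_{(\Sigma+\lambda I)^{-1}}\le\frac{4L^2}{\lambda_{\min}(\Sigma)+\lambda}.
\end{equation}
One always has $d\le H_0\le n$. We call a design \emph{balanced} if $H_0=O(d)$. The risks of an estimator are
\[
\Risk_2=\sup_{\theta^*\in\Theta_B}\E\|\hat\theta-\theta^*\|^2,\qquad
\Risk_\Sigma=\sup_{\theta^*\in\Theta_B}\E\|\hat\theta-\theta^*\|_\Sigma^2 .
\]

\begin{definition}[Label DP in Central Model]
An estimator is $(\epsilon,\delta)$-label DP if $\PP[\hat\theta(X,y)\in S]\le e^\epsilon\PP[\hat\theta(X,y')\in S]+\delta$ for every measurable $S$ and all $y,y'$ differing in one entry. The case $\delta=0$ is called pure.
\end{definition}

\begin{definition}[Label DP in Local Model]
An estimator is locally $\epsilon$-label DP if it sees each label once, through a randomizer whose output laws $P_0,P_1$ satisfy $e^{-\epsilon}P_0\le P_1\le e^\epsilon P_0$. The randomizer may depend on $X$ and on earlier messages.
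\end{definition}

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. Since $|\sigma''|\le\sigma'$, we have $\sigma'(t+w)\le e^{|w|}\sigma'(t)$ for all $t,w$. Integrating, and using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, gives
\begin{equation}\label{eq:sc}
\frac{\sigma'(t)}{1+|w|}\le\frac{\sigma(t+w)-\sigma(t)}{w}\le\sigma'(t)e^{|w|}\qquad(w\ne0).
\end{equation}

\section{Local Model: Lower Bound on Estimation Error}\label{sec:loclower}

Define
\[
\nu=\frac{e^\epsilon}{(e^\epsilon-1)^2},\qquad \rloc=\frac dn\Big(\frac1\gamma+\frac\nu{\gamma^2}\Big).
\]
For $d\ge2$ and $4d\le H\le n$, Appendix~\ref{app:lower} constructs a design $X_H$ that satisfies Assumption~\ref{ass} and has
\begin{equation}\label{eq:hard}
H_0\le H,\qquad \kappa_H:=\lambda_{\min}(\Sigma)\in\Big[\frac{8L^2}{\bar bH},\frac{16L^2}{\bar bH}\Big].
\end{equation}

\begin{theorem}[Local lower bound]\label{thm:loclower}
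Let $\epsilon>0$. On $X_H$, every locally $\epsilon$-label DP estimator satisfies
\[
\Risk_\Sigma\ge\kappa_H\Risk_2\gtrsim\min\Big\{\frac{\min\{1,b^2\}}{H},\ \rloc\Big\}.
\]
\end{theorem}

The lower bound in \cite[Theorem 3.1]{CZN} has no factor of $\gamma$.

\textbf{Proof summary.} One coordinate of $\theta^*$ pushes all informative comparisons into the flat part of the sigmoid. The remaining coordinates form a hypercube, to which we apply Assouad's method. The details are in Appendix~\ref{app:lower}.

\section{Local Model: Upper Bound on Estimation Error}\label{sec:locupper}

Randomized response (RR) reports $\tilde y_i=y_i$ with probability $\sigma(\epsilon)$, and $\tilde y_i=1-y_i$ otherwise. Given $y_i$, the variable $\hat y_i=((e^\epsilon+1)\tilde y_i-1)/(e^\epsilon-1)$ has mean $y_i$ and variance $\nu$. After its loss is divided by $2\sigma(\epsilon)-1$, the de-biased estimator of \cite{CZN} reads
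\[
\tRR\in\arg\min_{\theta\in\Theta_B}\sum_{i=1}^n\big[\log(1+e^{x_i^\top\theta})-\hat y_i\,x_i^\top\theta\big].
\]

\begin{theorem}[Estimation error of $\tRR$]\label{thm:locupper}
For every design and every $\epsilon>0$, the estimator $\tRR$ satisfies
\[
\Risk_\Sigma\le\frac{2d}n\Big(\frac{1+2b}\gamma+\frac\nu{\gamma^2}\Big).
\]
If $\Sigma\succ0$ and $n\ge dH_0/\gamma$, then also $\Risk_\Sigma\le20\,\rloc$.
\end{theorem}

The proof is in Appendix~\ref{app:locupper}.

\textbf{Comparison with Lower Bound.} The condition $\rloc\le\min\{1,b^2\}/H$ implies $n\ge dH/\gamma$. Under it, the two theorems show that $\rloc$ is the worst-case minimax rate over designs with $H_0\le H$. The squared bound in \cite[Theorem 4.2]{CZN} is of order $\frac dn\cdot\frac{1+4\nu}{\gamma^2}$. Its exponential factor is therefore necessary for $\epsilon\le1$, and we improve on it by a factor of order $\min\{e^\epsilon,1/\gamma\}$ for larger $\epsilon$.

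\section{Central Model: Estimation Error Bounds}\label{sec:central}

In this section $0<\epsilon\le1$. All proofs not given here are in Appendix~\ref{app:central}. The target rate is
\[
\rcen(H,\epsilon)=\frac d{\gamma n}+\frac{dH}{\gamma^2n^2\epsilon^2}.
\]

\subsection{Lower Bound}

The first bound identifies the dependence on the dimension. It applies to each design separately.

\begin{theorem}[Every design]\label{thm:every}
On any design, every $(\epsilon,\delta)$-label DP estimator satisfies
\begin{align*}
\Risk_2&\gtrsim\min\Big\{B^2,\ \frac{d^2}{L^2n}+\frac{d^3}{L^2n^2(\epsilon+\sqrt d\,\delta)^2}\Big\},\\
\Risk_\Sigma&\gtrsim\min\Big\{\lambda_{\min}(\Sigma)B^2,\ \frac dn+\frac{d^2}{n^2(\epsilon+\sqrt d\,\delta)^2}\Big\}.
\end{align*}
\end{theorem}

For $L\asymp\sqrt d$ and $\delta\le\epsilon/\sqrt d$, the $\ell_2$ privacy term is $d^2/(n\epsilon)^2$, as it is under standard DP \cite{CWZ}. The smaller term $d/(n\epsilon)^2$ in \eqref{eq:old} was attributed in \cite{CZN} to protecting labels only. Theorem~\ref{thm:every} shows that no estimator achieves this saving. The second bound identifies the dependence on leverage and curvature.

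\begin{theorem}[Hard designs]\label{thm:cenlower}
On $X_H$, every $(\epsilon,\delta)$-label DP estimator satisfies
\[
\Risk_\Sigma\ge\kappa_H\Risk_2\gtrsim\min\Big\{\frac{\min\{1,b^2\}}{H},\ \rcen(H,\epsilon+\delta)\Big\}.
\]
\end{theorem}

\subsection{Algorithm and Upper Bound}

A single exponential mechanism over $e^{O(d)}$ candidates can be wrong by the equivalent of about $d/\epsilon$ labels. This is acceptable if the error is spread over many comparisons. If it is concentrated on a few, its square is too large. We therefore split the squared loss according to the size of the error on each comparison, and make one private selection for each size. Large errors can be detected with coarse nets, which need little privacy budget. We then return a parameter that agrees with all the selections.

Fix $\lambda\ge0$ with $V:=n(\Sigma+\lambda I)\succ0$. We assume $X\ne0$, since otherwise the output $0$ meets the bound below. Put $h=H_\lambda/n$, $z(\theta)=X\theta$, and, for $u\ge1$,
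\[
\rho(\epsilon,u)=\sqrt{\frac{d+u}\gamma}+\frac{\sqrt h(\sqrt d+u)}{\gamma\epsilon}+\sqrt{n\lambda}\,B .
\]
The algorithm uses absolute constants $\eta\le1/16$ and $C_0\ge1$, which are fixed in the proof.

\textbf{Scales.} One round takes a center $\theta_0\in\Theta_B$, a radius $R$ and parameters $\epsilon,u$. Set
\[
\cS=\{\theta\in\Theta_B:\|\theta-\theta_0\|_V\le R\},\qquad a=R\sqrt{h/d}.
\]
Let $J$ be the least integer $j\ge0$ for which $16^ja\ge1$ or $64^{-j}d\le u$. Put $t_0=0$, $t_j=16^ja$ for $1\le j\le J$, and $t_{J+1}=\infty$. For $0\le j\le J$ define
\[
\varphi_j(v)=\min\{v^2,t_{j+1}^2\}\,\one(|v|>t_j)\quad(v\in\R),\qquad
\ell_j(v)=\sum_i\varphi_j(v_i)\quad(v\in\R^n).
\]
Let $\cN_j\subseteq\cS$ be the finite net given by Lemma~\ref{lem:net} with $t=t_j$ and $s=s_j:=\min\{\eta8^jR/\sqrt d,\ h^{-1/2}\}$. Given $\cS$, it is chosen without using the labels.

\textbf{Tests.} For $\theta,\theta'\in\cN_j$, let $v=z(\theta')-z(\theta)$, $p_i=\sigma(z_i(\theta)+v_i/4)$ and $q_i=\sigma(z_i(\theta)+3v_i/4)$. Define
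\begin{equation}\label{eq:test}
T_j(\theta,\theta')=\sum_{i:\,v_i\ne0}\varphi_j(v_i)\,\frac{y_i-(p_i+q_i)/2}{q_i-p_i},\qquad
Q_j(\theta)=\max_{\theta'\in\cN_j}T_j(\theta,\theta').
\end{equation}
Exchanging $\theta$ and $\theta'$ exchanges $p_i$ and $q_i$, so $T_j$ is antisymmetric. The budgets and sensitivities are
\[
\epsilon_j=2^{-j-2}\epsilon,\quad S_j=\frac{2t_{j+1}}\gamma\quad(j<J),\qquad
\epsilon_J=\frac\epsilon2,\quad S_J=\frac{16}\gamma\min\{1,R\sqrt h\}.
\]

\begin{algorithm}[ht]
\caption{Multiscale Private Selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Subroutine} $\mathrm{Refine}(\theta_0,R,\epsilon,u)$:
\STATE \quad For $0\le j\le J$, draw $\hat\theta_j\in\cN_j$ with probability proportional to $\exp(-\epsilon_jQ_j(\hat\theta_j)/(2S_j))$.
\STATE \quad Return a minimizer $\tilde\theta$ over $\cS$ of $\Phi(\theta)=\sum_j\ell_j\big((z(\theta)-z(\hat\theta_j))/2\big)$.
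\STATE \textbf{Main procedure}, with parameters $\epsilon$ and $u\ge1$:
\STATE \quad Set $R_m=4^mC_0\rho(\epsilon,u)$. Let $M\ge0$ be least with $R_M\ge\mathrm{diam}_V(\Theta_B)$.
\STATE \quad Fix maximal sets $\cG_m\subseteq\Theta_B$ with pairwise $V$-distances greater than $R_m/2$. Fix $\theta^{(M)}\in\cG_M$.
\STATE \quad For $m=M,\dots,1$, let $\theta^{(m-1)}$ be a $V$-nearest point of $\cG_{m-1}$ to $\mathrm{Refine}(\theta^{(m)},R_m,2^{-m}\epsilon,2^mu)$.
\STATE \quad Output $\tMS=\theta^{(0)}$.
\end{algorithmic}
\end{algorithm}

The minimizer in line 3 exists because $\Phi$ is lower semicontinuous and $\cS$ is compact.

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg} is $(\epsilon,0)$-label DP.
\end{theorem}

\begin{theorem}[Estimation error]\label{thm:upper}
Let $\alpha\in(0,1/e]$ and $u=\log(1/\alpha)$. For every design and every $\theta^*\in\Theta_B$, with probability at least $1-\alpha$,
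\[
\|\tMS-\theta^*\|_{\Sigma+\lambda I}\le C\left(\sqrt{\frac{d+\log(1/\alpha)}{\gamma n}}+\frac{\sqrt{H_\lambda}\,\big(\sqrt d+\log(1/\alpha)\big)}{\gamma n\epsilon}+\sqrt\lambda B\right).
\]
For $u=1$ we also have $\E\|\tMS-\theta^*\|^2_{\Sigma+\lambda I}\lesssim\rcen(H_\lambda,\epsilon)+\lambda B^2$.
\end{theorem}

Taking $\lambda=0$ and applying Theorem~\ref{thm:cenlower} gives the rate announced in the abstract.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $d\ge2$, $4d\le H\le n$ and $0\le\delta\le\epsilon\le1$. If $\rcen(H,\epsilon)\le\min\{1,b^2\}/H$, then
\[
\sup_{X:\,\Sigma\succ0,\ H_0\le H}\ \ \inf_{(\epsilon,\delta)\text{-label DP }\hat\theta}\ \Risk_\Sigma\ \asymp\ \frac d{\gamma n}+\frac{dH}{\gamma^2n^2\epsilon^2}.
\]
\end{corollary}

\textbf{Comparison with Lower Bound under Coverage.} If $\Sigma\succeq\kappa I$, then \eqref{eq:lev} and Theorem~\ref{thm:upper} give
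\begin{equation}\label{eq:cov}
\Risk_2\lesssim\min\Big\{B^2,\ \frac d{\gamma\kappa n}+\frac{dL^2}{\gamma^2\kappa^2n^2\epsilon^2}\Big\}.
\end{equation}
The open question in \cite[Remark 5.5]{CZN} concerns $\kappa\asymp L^2/d$ and $LB=O(1)$. In that case Theorem~\ref{thm:every} matches \eqref{eq:cov} on every such design, for all $n$ and all $0\le\delta\le\epsilon/\sqrt d$. For weaker coverage, $8L^2/(\bar bn)\le\kappa\le2L^2/(\bar bd)$, apply Theorem~\ref{thm:cenlower} with $H=8L^2/(\bar b\kappa)$. For $\delta\le\epsilon$, it matches \eqref{eq:cov} up to a factor $O(1+LB)$.

\textbf{Designs without Coverage.} With $\lambda=L\sqrt d/(B\gamma n\epsilon)$, every design has
\[
\Risk_\Sigma\lesssim\frac d{\gamma n}+\frac{b\sqrt d}{\gamma n\epsilon}.
\]
For large $n$, apply Theorem~\ref{thm:cenlower} with $H=4d$ and with $H=\min\{1,b\}\gamma n\epsilon/\sqrt d$. It shows that this is the worst-case rate up to a factor $O(1+b)$. So the slow $1/\sqrt{n\epsilon}$ decay of the semi-norm error in \cite[Appendix D.4]{CZN} is necessary for general designs.

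\subsection{Extension to a Typical Reward Range}

The slope $\gamma$ is pessimistic when few comparisons approach the extreme value $2LB$. The algorithm can take advantage of this by clipping.

\begin{theorem}\label{thm:clip}
Let $b_0>0$ and $K\ge1$, and redefine $z_i(\theta)$ as $x_i^\top\theta$ clipped to $[-b_0,b_0]$. Suppose that
\begin{equation}\label{eq:inv}
\|X(\theta-\theta')\|\le K\|z(\theta)-z(\theta')\|\qquad\text{for all }\theta,\theta'\in\Theta_B.
\end{equation}
Run Algorithm~\ref{alg} with this $z$, with $\sigma'(b_0)$ in place of $\gamma$, and with suitable $\eta\asymp1/K$ and $C_0\asymp K^4$. Then Theorems~\ref{thm:priv} and~\ref{thm:upper} hold with $\sigma'(b_0)$ in place of $\gamma$ and an extra factor $K^4$ in the error ($K^8$ in the squared error).
\end{theorem}

\begin{corollary}[Gaussian features]\label{cor:gauss}
Let the $x_i$ be independent $N(0,I_d)$ vectors, with no norm bound imposed, and let $n\ge Cd$. With probability at least $1-e^{-cn}$ over the design, a pure $\epsilon$-label DP estimator has
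\[
\Risk_2\lesssim e^{3B}\frac dn+e^{6B}\frac{d^2}{n^2\epsilon^2}.
\]
\end{corollary}

For these features, the quantity $1/\gamma$ in \eqref{eq:old} is $e^{\Omega(B\sqrt d)}$.

\section{Concluding Remarks}

In both privacy models, the squared error has a statistical term proportional to $1/\gamma$ and a privacy term proportional to $1/\gamma^2$. In the central model, allowing $0<\delta\le\epsilon$ improves the worst-case rate by at most a constant factor.

Two limitations remain. First, Algorithm~\ref{alg} searches nets of size exponential in $d$, and we do not know whether its log-free rate can be attained in polynomial time. Second, our rates are worst-case over designs of a given leverage. They are sharp design by design when the design is balanced, $LB=O(1)$, and the rate term is the smaller one in Theorem~\ref{thm:every} with $\delta\le\epsilon/\sqrt d$. A particular unbalanced design can be easier than the worst case.

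\appendix

\section{Additional Details on Section~\ref{sec:loclower}}\label{app:lower}

We first construct $X_H$. Let $r=d-1$ and $m=\lceil n/H\rceil$, so that $n/H\le m\le2n/H$ and $2mr\le n$. For each $j\le r$ and each sign, take $m$ rows equal to
\[
x=2L\big(\sqrt{1-1/\bar b}\;e_d\pm\bar b^{-1/2}e_j\big).
\]
All other rows are zero. A row $x$ is realized by the feature vectors $\pm x/2$. The matrix $X^\top X$ is diagonal. Its first $r$ diagonal entries equal $8L^2m/\bar b$, and its last is $8L^2mr(1-1/\bar b)$, which is no smaller. Hence $\kappa_H=8L^2m/(n\bar b)$ and $H_0=\frac n{2m}+\frac n{2mr}\le H$. This proves \eqref{eq:hard}.

For $0<\tau\le\tau_0:=b/(\bar b\sqrt r)$ and $\omega\in\{\pm1\}^r$, define
\[
\theta_\omega=B\sqrt{1-1/\bar b}\;e_d+\frac{\tau\sqrt{\bar b}}{2L}\sum_{j\le r}\omega_je_j\in\Theta_B .
\]
The nonzero rows have logits $b-b/\bar b\pm\tau\omega_j$. These lie in $[\max\{0,b-2\},b]$, where $\gamma\le\sigma'\le e^2\gamma$. So flipping one coordinate of $\omega$ changes $2m$ label probabilities, each by at most $15\gamma\tau$.

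\begin{lemma}\label{lem:assouad}
Let $\tau=\min\{\tau_0,\tau_1\}$ for some $\tau_1>0$. Suppose that flipping one coordinate of $\omega$ always changes the law of $\hat\theta$ by at most $1/2$ in total variation. Then
\[
\kappa_H\Risk_2\ge\min\Big\{\frac{\min\{1,b^2\}}{8H},\ \frac{mr\tau_1^2}{2n}\Big\}.
\]
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly. For each $j\le r$, the sign of the $j$-th coordinate of $\hat\theta$ differs from $\omega_j$ with probability at least $(1-1/2)/2=1/4$. Each such error adds at least $\tau^2\bar b/(4L^2)$ to the squared loss. Therefore $\kappa_H\Risk_2\ge\kappa_Hr\tau^2\bar b/(16L^2)=mr\tau^2/(2n)$. Finally, use $m/n\ge1/H$ and $b/\bar b=\min\{1,b/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loclower}}

An $\epsilon$-DP randomizer of one bit is a post-processing of RR \cite{KOV}. Indeed, $G_y=(e^\epsilon P_y-P_{1-y})/(e^\epsilon-1)$ is a probability measure, and $P_y=\sigma(\epsilon)G_y+(1-\sigma(\epsilon))G_{1-y}$. Applying this message by message, we may assume that the estimator observes $\tilde y_1,\dots,\tilde y_n$.

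If $y_i$ has mean $p$, then $\hat y_i$ has mean $p$ and variance $p(1-p)+\nu$. Since $\hat y_i$ takes two values, the $\chi^2$ divergence of its law under $p'$ from its law under $p$ is $(p'-p)^2/(p(1-p)+\nu)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, flipping one coordinate of $\omega$ changes the law of $\tilde y$ in total variation by at most
\begin{equation}\label{eq:tv}
15\gamma\tau\sqrt{m/(\gamma+\nu)}.
\end{equation}
Lemma~\ref{lem:assouad} with $\tau_1=\sqrt{\gamma+\nu}/(30\gamma\sqrt m)$ completes the proof.\qed

\section{Additional Details on Section~\ref{sec:locupper}}\label{app:locupper}

\subsection{Proof of Theorem~\ref{thm:locupper}}

Let $w=X(\tRR-\theta^*)$, $v_i=p_i^*(1-p_i^*)$, $D=\mathrm{diag}(v_i)$ and $\xi_i=(y_i-p_i^*)/\sqrt{v_i}$. Let $P$ and $P'$ be the orthogonal projections onto the column spaces of $D^{1/2}X$ and $X$. Put $N_1=\|P\xi\|^2$ and $N_2=\|P'(\hat y-y)\|^2$. Then $\E N_1\le d$ and $\E N_2\le\nu d$.

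\textbf{Step 1:} A deterministic inequality.

First-order optimality over the convex set $\Theta_B$ gives
\[
G:=\sum_i\big(\sigma(x_i^\top\tRR)-p_i^*\big)w_i\le\sum_i(\hat y_i-p_i^*)w_i\le\sqrt{N_1}\,\|w\|_D+\sqrt{N_2}\,\|w\|.
\]
We have $G\ge\gamma\|w\|^2$, and \eqref{eq:sc} gives $G\ge\|w\|_D^2/(1+\|w\|_\infty)$. Hence $\sqrt G\le\sqrt{N_1(1+\|w\|_\infty)}+\sqrt{N_2/\gamma}$, and
\begin{equation}\label{eq:det}
\gamma\|w\|^2\le2N_1(1+\|w\|_\infty)+2N_2/\gamma .
\end{equation}
Since $\|w\|_\infty\le2b$, taking expectations proves the first claim.

\textbf{Step 2:} Use the leverage.

Let $h=H_0/n\le\gamma/d$. Then $\|w\|_\infty\le\sqrt h\|w\|$, and $2N_1\sqrt h\|w\|\le\gamma\|w\|^2/2+2hN_1^2/\gamma$. So \eqref{eq:det} yields
\[
\|w\|^2\le4N_1/\gamma+4hN_1^2/\gamma^2+4N_2/\gamma^2 .
\]
Now $\E\xi_i^4\le1/v_i$ and $P_{ii}=v_ix_i^\top(X^\top DX)^{-1}x_i\le v_ih/\gamma$. By independence,
\[
\E N_1^2=d^2+2d+\sum_iP_{ii}^2(\E\xi_i^4-3)\le d^2+2d+dh/\gamma\le4d^2 .
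\]
Thus $\E\|w\|^2\le20d/\gamma+4\nu d/\gamma^2$, which proves the second claim.\qed

\section{Additional Details on Section~\ref{sec:central}}\label{app:central}

\subsection{Proof of Theorem~\ref{thm:every}}

\begin{lemma}\label{lem:score}
Let $A\in\R^{d\times r}$ satisfy $A^\top\Sigma A\preceq s^2I$, where
\[
s=\max\Big\{\frac1{\sqrt n},\ \frac{\sqrt r}{n(\epsilon+\sqrt r\,\delta)}\Big\}.
\]
Every $(\epsilon,\delta)$-label DP estimator $\hat\omega$ satisfies $\sup_{\omega\in[-1,1]^r}\E_{\theta^*=A\omega}\|\hat\omega-\omega\|^2\ge r/(4\pi^2)$.
\end{lemma}

\begin{proof}
Projecting onto the cube, we may assume $\|\hat\omega\|\le\sqrt r$. Put $\tilde x_i=A^\top x_i$, $f_i=\tilde x_i^\top\hat\omega$ and $\mu(\omega)=\E_{A\omega}\hat\omega$. The hypothesis on $A$ and Cauchy-Schwarz give
\begin{equation}\label{eq:sums}
\sum_i\|\tilde x_i\|^2\le ns^2r,\qquad\sum_i\|\tilde x_i\|\le ns\sqrt r,\qquad\sum_i|f_i|\le ns\sqrt r .
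\end{equation}
The function $\mu$ is a finite sum over label vectors. Differentiating it gives $\operatorname{div}\mu=\sum_i\E[(y_i-p_i^*)f_i]$. We bound this in two ways.

\textbf{Non-private part.} By Cauchy-Schwarz and independence,
\[
\operatorname{div}\mu\le\sqrt r\,\Big(\E\Big\|\sum_i(y_i-p_i^*)\tilde x_i\Big\|^2\Big)^{1/2}\le\tfrac12\,rs\sqrt n .
\]

\textbf{Private part.} Let $P$ be the law of $\hat\omega$, and let $P_1,P_0$ be its laws given $y_i=1$ and $y_i=0$. The other labels are independent of $y_i$, and $P$ is a mixture of $P_0$ and $P_1$. So privacy gives, for every $S$,
\[
|P_1(S)-P_0(S)|\le(e^\epsilon-1)\min\{P_0(S),P_1(S)\}+\delta\le2\epsilon P(S)+\delta .
\]
Integrate over the level sets of the positive and negative parts of $f_i$, using $|f_i|\le\sqrt r\|\tilde x_i\|$. This gives
\[
\E[(y_i-p_i^*)f_i]=p_i^*(1-p_i^*)(\E_{P_1}f_i-\E_{P_0}f_i)\le\tfrac12\big(\epsilon\,\E|f_i|+\delta\sqrt r\|\tilde x_i\|\big).
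\]
By \eqref{eq:sums}, $\operatorname{div}\mu\le\frac12ns\sqrt r(\epsilon+\sqrt r\delta)$.

Whichever term attains the maximum in $s$, we obtain $\operatorname{div}\mu\le r/2$. Now draw $\omega$ from the density $g(\omega)=\prod_j\cos^2(\pi\omega_j/2)$ on the cube. This density vanishes on the boundary, and $\E\|\nabla\log g\|^2=\pi^2r$. Integration by parts, Cauchy-Schwarz and Jensen's inequality give
\[
r/2\le\E\operatorname{div}(\omega-\mu(\omega))=\E\langle\mu(\omega)-\omega,\nabla\log g\rangle\le\pi\sqrt r\,\big(\E\|\hat\omega-\omega\|^2\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
For the $\ell_2$ bound, let $r=\lceil d/2\rceil$. Let the columns of $U$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $\Sigma$. These eigenvalues are at most $8L^2/d$, because $\operatorname{tr}\Sigma\le4L^2$. Take $A=tU$ with $t^2=\min\{B^2/r,\ s^2d/(8L^2)\}$. Then $A[-1,1]^r\subseteq\Theta_B$. Lemma~\ref{lem:score}, applied to $\hat\omega=U^\top\hat\theta/t$, gives $\Risk_2\ge t^2r/(4\pi^2)$.

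For the semi-norm bound, we may assume $\Sigma\succ0$. Take $r=d$ and $A=t\Sigma^{-1/2}$ with $t^2=\min\{\lambda_{\min}(\Sigma)B^2/d,\ s^2\}$. The lemma, applied to $\hat\omega=A^{-1}\hat\theta$, gives $\Risk_\Sigma\ge t^2d/(4\pi^2)$. Substituting the value of $s$ proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cenlower}}

We use the family $\theta_\omega$ of Appendix~\ref{app:lower} and flip one coordinate of $\omega$. The argument for \eqref{eq:tv}, applied to the raw labels with $\nu=0$, bounds the total variation by $15\tau\sqrt{\gamma m}$.

For a second bound, note that changing one label changes the law of $\hat\theta$ by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$ in total variation. The two label vectors can be coupled with expected Hamming distance at most $30m\gamma\tau$. By the triangle inequality and convexity, the total variation between the laws of $\hat\theta$ is at most $30m\gamma\tau(\epsilon+\delta)$. Lemma~\ref{lem:assouad} therefore applies with
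\[
\tau_1=\max\Big\{\frac1{30\sqrt{\gamma m}},\ \frac1{60\gamma m(\epsilon+\delta)}\Big\}.
\]
Since $m\le2n/H$, we have $mr\tau_1^2/n\gtrsim\rcen(H,\epsilon+\delta)$.\qed

\subsection{Proofs of Theorems~\ref{thm:priv}, \ref{thm:upper} and~\ref{thm:clip}}

We work in the setting of Theorem~\ref{thm:clip}, and in this subsection $\gamma$ stands for $\sigma'(b_0)$. The other two theorems are the case $b_0=2LB$ and $K=1$, in which clipping has no effect on $\Theta_B$. For $t\ge0$, define
\[
F_t(w)=w^2e^{3|w|}\,\one(|w|>t/4).
\]
Each function $f\in\{F_t,\varphi_j\}$ is nonnegative, even and nondecreasing on $[0,\infty)$. Hence
\begin{equation}\label{eq:tri}
f\big((w+w')/2\big)\le f(w)+f(w').
\end{equation}
We need three lemmas before the main argument.

\begin{lemma}[Sigmoid estimates]\label{lem:link}
Let $z$ be the clipping of $\zeta\in\R$ to $[-b_0,b_0]$, and let $v\ne0$ satisfy $|z+v|\le b_0$. Put $p=\sigma(z+v/4)$ and $q=\sigma(z+3v/4)$. Then:
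\begin{enumerate}
\item[(a)] $|q-p|\ge\gamma\max\{|v|/2,\ v^2/16\}$.
\item[(b)] $p(1-p)/(q-p)^2\le8/(\gamma v^2)$.
\item[(c)] If $|v|>t$, then $v^2\Big(\dfrac{\sigma(\zeta+w)-p}{q-p}\Big)_+\le8F_t(w)$ for all $w\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the symmetry $\sigma(-x)=1-\sigma(x)$, we may assume $v>0$.

(a) The interval $[z+v/4,z+3v/4]$ has length $v/2$, and its points satisfy $|x|\le b_0-v/4$. On it, $\sigma'\ge\gamma$, and also $\sigma'(x)\ge e^{-|x|}/4\ge\gamma e^{v/4}/4\ge\gamma v/8$.

(b) The ratio $(q-p)^2/(p(1-p))$ is a $\chi^2$ divergence, so it is at least $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))$. The latter is a Bregman divergence of $\log(1+e^x)$ between points of $[-b_0,b_0]$ at distance $v/2$. It is therefore at least $\gamma v^2/8$.

(c) Since $z<b_0$, we have $\zeta\le z$. So the left side vanishes unless $w>v/4$, and then $w>t/4$. In that case, with $x=z+v/4$, inequality \eqref{eq:sc} gives
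\[
\sigma(\zeta+w)-p\le\sigma'(x)we^w,\qquad q-p\ge\sigma'(x)\frac v{2+v}.
\]
The left side is thus at most $v(2+v)we^w\le8w^2(1+2w)e^w\le8w^2e^{3w}$.
\end{proof}

\begin{lemma}[Moment bound]\label{lem:mgf}
If $y\sim\mathrm{Ber}(p^*)$, $p\in[0,1]$ and $|x|\le1$, then
\[
\log\E e^{x(y-p)}\le x^2p(1-p)+2\big(x(p^*-p)\big)_+ .
\]
\end{lemma}

\begin{proof}
Replacing $(y,p,x)$ by $(1-y,1-p,-x)$ if needed, assume $x\ge0$. Then
\[
\E e^{xy}=1+p^*(e^x-1)\le\big(1+p(e^x-1)\big)\big(1+(p^*-p)_+(e^x-1)\big).
\]
The second factor is at most $1+2x(p^*-p)_+$. The first factor, multiplied by $e^{-xp}$, is the moment generating function of a centered $\mathrm{Ber}(p)$ variable. It is at most $1+x^2p(1-p)$, because $e^t\le1+t+t^2$ for $|t|\le1$.
\end{proof}

The next lemma supplies the nets. It controls $F_t$ summed over the comparisons rather than the largest error, and so it needs no union bound over the $n$ rows.

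\begin{lemma}[Nets]\label{lem:net}
Let $0<s\le h^{-1/2}$ and $t\ge0$. There is a set $\cN\subseteq\cS$ with
\[
\log|\cN|\le d\log\Big(1+\frac{R^2}{ds^2}\Big)+2
\]
such that every $\theta\in\cS$ has some $\bar\theta\in\cN$ with
\[
\sum_iF_t\big(x_i^\top(\theta-\bar\theta)\big)\le\Delta:=C_1s^2d\,\min\big\{1,(s\sqrt h/t)^8\big\}.
\]
Here $C_1$ is an absolute constant, and the minimum is $1$ when $t=0$.
\end{lemma}

\begin{proof}
Let $g\sim N(0,s^2V^{-1})$. Then $x_i^\top g$ has the law of $\tau_iZ$, where $Z\sim N(0,1)$, $\tau_i\le s\sqrt h\le1$ and $\sum_i\tau_i^2\le s^2d$. We have
\[
\E F_t(2x_i^\top g)\le4\tau_i^2\,\E\big[Z^2e^{6|Z|}\,\one(8s\sqrt h|Z|>t)\big].
\]
The indicator is at most $1$, and it is at most $(8s\sqrt h|Z|/t)^8$. So these expectations sum to at most $\Delta/4$ when $C_1$ is large enough. By Markov's inequality, $g$ lies with probability at least $1/2$ in
\[
\cK=\Big\{g'\in\R^d:\sum_iF_t(2x_i^\top g')\le\Delta/2\Big\}.
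\]

Consider any finite nonempty $\cN\subseteq\cS$ whose translates $\theta+\cK$ are pairwise disjoint. If $\vartheta$ is uniform on $\cN$ and independent of $g$, it can be recovered from $\vartheta+g$ with probability at least $1/2$. Since $\|\vartheta-\theta_0\|_V\le R$, Fano's inequality and the capacity formula for the Gaussian channel give
\[
\tfrac12\log|\cN|-\log2\le I(\vartheta;\vartheta+g)\le\tfrac d2\log\big(1+R^2/(ds^2)\big).
\]
This proves the size bound. Choose such a set of maximum size. For each $\theta\in\cS$, the set $\theta+\cK$ meets some $\bar\theta+\cK$ with $\bar\theta\in\cN$. Then $\theta-\bar\theta=g'-g''$ with $g',g''\in\cK$, and \eqref{eq:tri} gives the claim.
\end{proof}

We use two standard facts about the exponential mechanism \cite{MT}. Suppose that one label changes each value $Q(\theta)$ by at most $S$, and that $\hat\theta\in\cN$ is drawn with weights $e^{-\epsilon Q/(2S)}$. Then $\hat\theta$ is $(\epsilon,0)$-label DP. Also, for fixed labels,
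\begin{equation}\label{eq:em}
\PP\big[Q(\hat\theta)>\min Q+2S(\log|\cN|+x)/\epsilon\big]\le e^{-x}.
\end{equation}

\begin{proof}[Proof of privacy]
By Lemma~\ref{lem:link}(a), the coefficient of $y_i$ in \eqref{eq:test} has absolute value at most $2\varphi_j(v_i)/(\gamma|v_i|)$. For $j<J$, this is at most $S_j$. For $j=J$, the coefficient is at most $\min\{2|v_i|,16\}/\gamma\le S_J$, since $|v_i|\le2R\sqrt h$. So $Q_j$ has sensitivity at most $S_j$. We have $\sum_j\epsilon_j\le\epsilon$ within a call to Refine with budget $\epsilon$, and $\sum_{m\ge1}2^{-m}\epsilon\le\epsilon$ across calls. Adaptive composition and post-processing complete the proof.
\end{proof}

The next lemma is the main step. It separates the randomness of the labels from that of the mechanism, because the center of a round depends on the labels.

\begin{lemma}[One round]\label{lem:round}
There are choices $\eta\asymp1/K$ and $C_0\asymp K^4$ for which the following holds. Fix $\epsilon\in(0,1]$, $u\ge1$, $R\ge C_0\rho(\epsilon,u)$ and $\theta_0\in\Theta_B$ with $\|\theta_0-\theta^*\|_V\le R$. There is a set $\mathcal E$ of label vectors with $\PP[y\notin\mathcal E]\le e^{-2d-u}$ such that, for each $y\in\mathcal E$, the output of $\mathrm{Refine}(\theta_0,R,\epsilon,u)$ satisfies $\|\tilde\theta-\theta^*\|_V\le R/8$ with probability at least $1-e^{-u}$.
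\end{lemma}

\begin{proof}
Write $\rho=\rho(\epsilon,u)\le R$ and $k_j=\log|\cN_j|$. Since $\theta^*\in\cS$, Lemma~\ref{lem:net} gives a point $\bar\theta_j\in\cN_j$ that approximates $\theta^*$, with error bound $\Delta_j$. We have $s_j^2d\le\eta^264^jR^2$, and $s_j\sqrt h/t_j\le2^{-j}$ for $j\ge1$. Hence
\begin{equation}\label{eq:Delta}
\Delta_j\le C_1\eta^24^{-j}R^2,\qquad\sum_j\Delta_j\le2C_1\eta^2R^2 .
\end{equation}
Define
\[
A_j=\max_{\theta'\in\cN_j}\Big[T_j(\bar\theta_j,\theta')+\tfrac14\ell_j\big(z(\theta')-z(\bar\theta_j)\big)\Big].
\]

\textbf{Step 1:} Bound $\sum_jA_j$, treating all scales at once.

Fix one $\theta_j'\in\cN_j$ for each $j$, and let $\beta=\gamma/320$. Fix a sample $i$. Let $v_j,p_j,q_j$ be the quantities that $T_j(\bar\theta_j,\theta_j')$ assigns to this sample, and put
\[
r_j=\sqrt{\varphi_j(v_j)}\le|v_j|,\qquad c_j=\frac{\beta r_j^2}{q_j-p_j},\qquad r=\sum_{j<J}r_j .
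\]
Scales with $r_j=0$ contribute nothing and are omitted.

Suppose $r>0$, and let $j^*$ be the largest $j<J$ with $r_j>0$. Then $r_{j^*}\ge t_{j^*}$, while $r_j\le t_{j+1}$ for every $j$. The thresholds grow by a factor $16$, and $t_J<16$ by the minimality of $J$. Hence
\[
r\le\tfrac{31}{15}r_{j^*},\qquad r^2\le5\sum_{j<J}r_j^2,\qquad r\le\tfrac{16}{15}t_J<18 .
\]
Set $\pi_j=r_j/(2r)$ for $j<J$ and $\pi_J=1/2$, so that $\sum_j\pi_j\le1$. By Lemma~\ref{lem:link}(a), we have $|c_j|/\pi_j\le4\beta r/\gamma\le1$ for $j<J$, and $|c_J|/\pi_J\le32\beta/\gamma\le1$.

Apply H\"older's inequality with exponents $1/\pi_j$, then Lemma~\ref{lem:mgf}, then parts (b) and (c) of Lemma~\ref{lem:link}. This gives
\begin{align*}
\log\E\exp\Big(\sum_jc_j(y_i-p_j)\Big)
&\le\sum_j\Big[\frac{c_j^2p_j(1-p_j)}{\pi_j}+2\big(c_j(p_i^*-p_j)\big)_+\Big]\\
&\le\frac{8\beta^2}\gamma\sum_j\frac{r_j^2}{\pi_j}+16\beta\sum_jF_{t_j}\big(x_i^\top(\theta^*-\bar\theta_j)\big).
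\end{align*}
Here $\sum_jr_j^2/\pi_j=2r^2+2r_J^2\le10\sum_jr_j^2$. So the first term is at most $\frac\beta4\sum_jr_j^2$.

The contribution of sample $i$ to $\beta(T_j+\ell_j/4)$ is exactly $c_j(y_i-p_j)-\beta r_j^2/4$. Multiplying over the independent samples gives
\[
\E\exp\Big(\beta\sum_j\Big[T_j(\bar\theta_j,\theta_j')+\tfrac14\ell_j\big(z(\theta_j')-z(\bar\theta_j)\big)\Big]\Big)\le\exp\Big(16\beta\sum_j\Delta_j\Big).
\]
Apply Markov's inequality and a union bound over all tuples $(\theta_j')_j$. With probability at least $1-e^{-2d-u}$,
\begin{equation}\label{eq:A}
\sum_jA_j\le16\sum_j\Delta_j+\frac{320}\gamma\Big(\sum_jk_j+2d+u\Big).
\end{equation}
Let $\mathcal E$ be the set of label vectors satisfying \eqref{eq:A}, and fix $y\in\mathcal E$.

\textbf{Step 2:} Show that each selection is accurate at its own scale.

Let $u_j=u+J-j+1$, so that $\sum_je^{-u_j}\le e^{-u}$. Put $E_j=S_j(k_j+u_j)/\epsilon_j$. By \eqref{eq:em}, with probability at least $1-e^{-u}$, every $j$ satisfies
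\[
Q_j(\hat\theta_j)\le Q_j(\bar\theta_j)+2E_j\le A_j+2E_j .
\]
By antisymmetry,
\[
Q_j(\hat\theta_j)\ge-T_j(\bar\theta_j,\hat\theta_j)\ge\tfrac14\ell_j\big(z(\hat\theta_j)-z(\bar\theta_j)\big)-A_j .
\]
So $\ell_j(z(\hat\theta_j)-z(\bar\theta_j))\le8A_j+8E_j$. Clipping is $1$-Lipschitz and $\varphi_j\le F_{t_j}$, so also $\ell_j(z(\bar\theta_j)-z(\theta^*))\le\Delta_j$. By \eqref{eq:tri},
\begin{equation}\label{eq:Phi}
\Phi(\theta^*)\le\sum_j(8A_j+8E_j+\Delta_j).
\end{equation}

\textbf{Step 3:} Sum the costs over the scales.

We claim that
\begin{equation}\label{eq:cost}
\sum_j\Big(\frac{k_j}\gamma+E_j\Big)\lesssim\eta^{-2}\Big(\frac d\gamma+\frac{ad+R\sqrt h\,u}{\gamma\epsilon}\Big)\lesssim\eta^{-2}R\rho .
\end{equation}
The second inequality follows from $ad=R\sqrt{hd}$ and $\rho\le R$. For the first, there are two cases.

Suppose $a\ge1$, so that $J=0$. Since $\log(1+x^2)\le x$ for $x\ge0$,
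\[
k_0\le d\log(1+\eta^{-2}a^2)+2\le\eta^{-1}ad+2,\qquad
E_0\le\frac{32}{\gamma\epsilon}\big(\eta^{-1}ad+R\sqrt h(u+3)\big).
\]
As $\epsilon\le1$, this gives \eqref{eq:cost}.

Suppose $a<1$. Then $\eta8^ja\le1$ for all $j\le J$, because $16^Ja<16$ and $\eta\le1/16$. So $s_j=\eta8^jR/\sqrt d$ and $k_j\le\eta^{-2}64^{-j}d+2$. For $j<J$, the minimality of $J$ gives $64^{-j}d>64^{J-1-j}u\ge\max\{1,u_j/3\}$. Therefore
\[
k_j+u_j\le2\eta^{-2}64^{-j}d,\qquad\frac{S_j}{\epsilon_j}=\frac{128\cdot32^ja}{\gamma\epsilon},\qquad
E_j\le256\,\eta^{-2}\,2^{-j}\frac{ad}{\gamma\epsilon}.
\]
These terms sum geometrically, and $\sum_{j\le J}k_j\le3\eta^{-2}d$. At the last scale,
\[
E_J\le\frac{32}{\gamma\epsilon}\min\{1,R\sqrt h\}\big(\eta^{-2}64^{-J}d+u+3\big).
\]
By the definition of $J$, either $64^{-J}d\le ad$ or $64^{-J}d\le u$. In both cases $E_J\lesssim\eta^{-2}(ad+R\sqrt h\,u)/(\gamma\epsilon)$. This proves \eqref{eq:cost}.

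\textbf{Step 4:} Combine the scales.

Every real $v\ne0$ has $t_j<|v|\le t_{j+1}$ for some $j$, and then $\varphi_j(v)=v^2$. So $\sum_j\ell_j(v)\ge\|v\|^2$ for $v\in\R^n$. By \eqref{eq:tri} and the choice of $\tilde\theta$,
\[
\tfrac1{16}\|z(\tilde\theta)-z(\theta^*)\|^2\le\sum_j\ell_j\Big(\frac{z(\tilde\theta)-z(\theta^*)}4\Big)\le\Phi(\tilde\theta)+\Phi(\theta^*)\le2\Phi(\theta^*).
\]
Using \eqref{eq:inv} and \eqref{eq:Delta}--\eqref{eq:cost}, we get
\[
\|\tilde\theta-\theta^*\|_V^2\le32K^2\Phi(\theta^*)+4n\lambda B^2\le C_2K^2\big(\eta^2R^2+\eta^{-2}R\rho\big).
\]
Here $C_2\ge1$ is an absolute constant that does not depend on $\eta$ or $C_0$. Choose $\eta=1/(16K\sqrt{C_2})$ and $C_0=(256C_2)^2K^4$. Each of the two terms is then at most $R^2/256$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of the error bounds]
Say that round $m$ \emph{fails} if $\|\theta^{(m)}-\theta^*\|_V\le R_m$ but $\|\theta^{(m-1)}-\theta^*\|_V>R_{m-1}$. Since $\rho(2^{-m}\epsilon,2^mu)\le4^m\rho(\epsilon,u)$, Lemma~\ref{lem:round} applies in round $m$ to each fixed center within $R_m$ of $\theta^*$. When its conclusion holds, the error after rounding to $\cG_{m-1}$ is at most $R_m/8+R_{m-1}/2=R_{m-1}$.

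The set $\cG_m$ does not depend on the labels. By comparing volumes, at most $5^d\le e^{2d}$ of its points lie within $R_m$ of $\theta^*$. A union bound shows that $y$ lies in the sets $\mathcal E$ of all these centers, except with probability $e^{-2^mu}$. The mechanism uses fresh randomness in each round, so
\[
\PP[\text{round }m\text{ fails}]\le2e^{-2^mu}.
\]
For $u\ge1$, these probabilities sum to at most $e^{-u}$. The initial point is within $R_M$ of $\theta^*$. If no round fails, then $\|\tMS-\theta^*\|_V\le R_0=C_0\rho(\epsilon,u)$. Dividing by $\sqrt n$ gives the high-probability bound.

For the expectation, note that round $m$ always moves the center by at most $R_m+R_{m-1}/2=\frac98R_m$. If the first round to fail is $m$, the final error is at most $R_m+\frac98\cdot\frac43R_m=\frac52R_m$. With $u=1$, this gives
\[
\E\|\tMS-\theta^*\|_V^2\le R_0^2\Big(1+\frac{25}2\sum_{m\ge1}16^me^{-2^m}\Big)\lesssim R_0^2 .\qedhere
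\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

Take $b_0=3B$, and replace by zero every row with $\|x_i\|^2>100d$. The algorithm never reads the labels of zero rows, so Theorem~\ref{thm:clip} applies to the modified design. For $\theta\ne\theta'$ in $\Theta_B$, consider the set
\[
\big\{x:\ \|x\|^2\le100d,\ \ |x^\top\theta|\le3B,\ \ |x^\top\theta'|\le3B,\ \ |x^\top(\theta-\theta')|\ge\|\theta-\theta'\|/2\big\}.
\]
Its Gaussian measure is at least $0.617-0.01-2\cdot0.003>0.6$. Each such set is a Boolean combination of one fixed ball and six halfspaces, so the class has VC dimension $O(d)$.

We use two standard facts. First, for a class of VC dimension $D$, empirical frequencies are uniformly within $C\sqrt{(D+t)/n}$ of their means with probability at least $1-e^{-t}$. Second, an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. Hence, for $n\ge Cd$ and with probability at least $1-e^{-cn}$, each set above contains at least $n/2$ rows and $\Sigma\preceq2I$. On this event, for all $\theta,\theta'\in\Theta_B$,
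\[
\|X(\theta-\theta')\|^2\ge\|z(\theta)-z(\theta')\|^2\ge\frac n8\|\theta-\theta'\|^2\ge\frac1{16}\|X(\theta-\theta')\|^2 .
\]
So \eqref{eq:inv} holds with $K=4$. Moreover $\Sigma\succeq I/8$, and so $H_0\le800d$. Since $\sigma'(3B)\ge e^{-3B}/4$, Theorem~\ref{thm:clip} with $\lambda=0$ and $u=1$ gives the result.\qed

\end{document}
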